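# Preemption versus Fragmentation: Contiguous Bandwidth Allocation on a Link and on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Preemption is known to give constant competitive throughput for on-line bandwidth allocation, on a single link and on a line, when each call uses at most a fixed fraction $\delta<1$ of the capacity $B$. We ask what remains of this if every call must keep one contiguous block of the bandwidth.

On a single link, with durations known on arrival, the guarantee survives. We give deterministic algorithms with competitive ratio $\Omega(1-\delta)$ for every $\delta<1$, and $\frac12-o(1)$ as $\delta\to0$.

On lines of unrestricted length it fails, however small the calls are. For every fixed $\delta>0$, the best competitive ratio of a randomized algorithm against an oblivious adversary is $2^{-\Theta(\alpha(B))}$ as $B\to\infty$, where $\alpha$ is the inverse Ackermann function.

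## 1 Introduction

A network that reserves bandwidth must decide on each call without knowing the later ones. Bar-Noy, Canetti, Kutten, Mansour and Schieber [BCK+95] showed that the right to preempt (abort) calls improves the competitive ratio for throughput from inverse logarithmic to constant. In their model a call needs only an *amount* of bandwidth, whose pieces may be scattered and may change. They point out that this freedom separates their problem from memory allocation.

The freedom is not always available. A connection in a flexible-grid optical network occupies one frequency interval on all its links [KSS16], and a buffer occupies one interval of memory. A few narrow calls can then fragment an almost empty resource. Preemption can remove these calls, but it forfeits their whole value. We ask whether preemption overcomes fragmentation as well as overload.

We keep both models of [BCK+95] and add the requirement of a fixed contiguous block. On a **single link**, calls are time intervals and arrive at their starting times. On a **line**, calls are paths and arrive in any order. A completed call is worth its bandwidth times its length. The capacity is $B$, and bandwidths are integers between $1$ and $\delta B$. Competitive ratios are at most one, and larger is better.

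Without contiguity, the "left-right" algorithm of [BCK+95] is $(\frac12-\delta)$-competitive in both models. With contiguity the models behave differently.

On a single link we obtain the ratio $\frac12-O((\delta\log\frac1\delta)^{1/3})$ deterministically as $\delta\to0$ (Theorem 1). The guarantee holds even against the total demand truncated at the capacity, a benchmark for which $\frac12$ is optimal. We also obtain $\Omega(1-\delta)$ for every $\delta<1$, which is the optimal order for deterministic algorithms.

On a line, no algorithm has a ratio bounded away from zero, even with randomization and an arbitrarily small fixed $\delta$. The decay is extremely slow. We give a randomized $2^{-O(\alpha(B))}$-competitive algorithm (Theorem 5), and prove that on sufficiently long lines no randomized algorithm exceeds $2^{-\Omega(\alpha(B))}$ (Theorem 8). We do not know whether a deterministic algorithm attains this order.

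We know of no earlier work on contiguous allocation with preemption under this objective. Work on contiguous on-line allocation mostly minimizes the space needed to serve all requests. There the overhead is logarithmic [R71], also with randomization [BCF+26], and it remains nearly logarithmic when durations are known [NOP00, KP00]. Off-line, small requests can be packed almost perfectly by recursively grouping them into boxes [BKK+04]. Off-line profit maximization is studied in [CHT02].

Preemptive call control without contiguity is also studied in [GGK+97, AA03]. The impossibility results of [CI98] concern other value functions or models. Ours holds in a setting where dropping contiguity restores a constant ratio.

We use several existing ideas. The selection rule in Section 3.2 is a rounded version of the left-right algorithm. The layout in Section 3.3 follows a principle of storage reallocation [BFF+14]: sort objects and leave slack, so that an update disturbs only objects that are cheaper per unit of size. Section 4 uses the "one-third trick" and a Calderón–Zygmund stopping rule from harmonic analysis. Random placement of objects of different sizes also appears in history-independent allocation [K23].

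## 2 The model

A call $c$ has an integer **width** $1\le b_c\le\delta B$ and a **range** $I_c=[t_c,e_c)$ with integer endpoints. Both are revealed when $c$ is requested. Its **throughput** is $v_c=b_c|I_c|$. The algorithm knows $B$ and $\delta$.

The algorithm either rejects $c$ or gives it a **block** $[a,a+b_c)\subseteq[0,B)$. In the second case it must preempt every call it holds whose range meets $I_c$ and whose block meets this block. It may also preempt other calls. Blocks never move. The gain is the total throughput of the calls that are accepted and never preempted. We allow real addresses, since rounding them down keeps blocks of integer width disjoint.

On a line, the order of requests is arbitrary. The single link is the special case in which $t_c$ is nondecreasing.

The **demand** of a sequence $S$ at a point $x$ is $D_S(x)=\sum_{c:\,x\in I_c}b_c$. Following [BCK+95], the **cover** of $S$ is
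$$V(S)=\int\min\{B,D_S(x)\}\,dx .$$
The cover is monotone and subadditive in $S$.

An algorithm is **$\rho$-competitive** if, on every fixed $S$, its expected gain is at least $\rho$ times that of the best off-line contiguous allocation. It is **strongly $\rho$-competitive** if its expected gain is at least $\rho V(S)$. The second property implies the first.

Logarithms are to base two unless indicated otherwise. Writing $f^{(i)}$ for the $i$-fold iterate, let
$$A_0(s)=s+1,\qquad A_k(s)=A_{k-1}^{(s+1)}(s),\qquad \alpha(B)=\min\{k:A_k(1)\ge B\}.$$
For $s\ge1$, the value $A_k(s)$ is strictly increasing in both arguments.

## 3 Contiguous allocation on a single link

**Theorem 1** *Let $\varepsilon\le\frac1{16}$ be a power of two, and let $\delta\le\varepsilon^3/(15\log\frac1\varepsilon)$. There is a deterministic, strongly $(\frac12-5\varepsilon)$-competitive algorithm for contiguous allocation on a single link.*

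The algorithm first selects calls as if there were no contiguity requirement, and then places the selected calls at a small loss. For the proof we scale widths so that $B=1$.

### 3.1 Natural attempts

Suppose each selected call goes into the first free gap. If long narrow calls alternate with short wider ones, the narrow calls end up spread over the link and block all still wider calls. Never preempting them may leave the link nearly idle. Always preempting them may exchange all the throughput for a few very short calls.

Giving each scale of duration its own pages also fails, since the number of scales is unbounded. We let widely separated scales share pages. This is affordable because the arrival or departure of a long call disturbs only the short calls running *at that moment*.

### 3.2 Selecting calls

Call $c$ has **class** $i(c)=i$ if $2^i\le|I_c|<2^{i+1}$. Round $e_c$ up to a multiple $\bar e_c$ of $\varepsilon2^i$. The **type** of $c$ is $(i,\bar e_c)$. Let $\bar S$ be the sequence with the rounded ranges $[t_c,\bar e_c)$, and put $H=\frac12-3\varepsilon$.

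We maintain a set $F$ of calls. A call in $F$ expires from $F$ at time $\bar e_c$, before the requests of that time are handled.

Say that $f'$ **outlasts** $f$ if $\bar e_{f'}>\bar e_f$, or if $\bar e_{f'}=\bar e_f$ and $f'$ was requested earlier. A call $f\in F$ is **redundant** if both of the following sets have total width at least $H$: the calls of $F$ requested before $f$, and the calls of $F$ that outlast $f$.

> When $c$ is requested:
> 1. If the calls of $F$ that outlast $c$ have total width at least $H$, reject $c$.
> 2. Otherwise *select* $c$ and add it to $F$. While $F$ has a redundant call, *drop* the most recently requested redundant call.
>
> **Figure 1:** The selection rule.

A selected call that is never dropped is **kept**.

**Claim 2**

*(a) After each request, $F$ has total width at most $2(H+\delta)$. No call is dropped during its own request, and a dropped call is the most recent call of its type in $F$.*

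*(b) The kept calls have total throughput at least $(1-\varepsilon)H\,V(\bar S)$.*

*(c) $\sum_{c\text{ selected}}b_c2^{i(c)}\le\frac2\varepsilon V(\bar S)$.*

**Proof:** (a) The calls that fail the first condition of redundancy form a prefix of the request order, of total width less than $H+\delta$. The same holds for the second condition and the outlasting order. A newly selected call fails the second condition. If a call is redundant, so is every later call of its type in $F$.

(b) Let the *load* at time $x$ be the total width of the selected, undropped calls whose rounded ranges contain $x$, including expired calls. We show that the load at $x$ is always at least the minimum of $H$ and the rounded demand at $x$ so far.

Selecting a call preserves this. If $c$ is rejected, the calls that outlast it give load at least $H$ throughout its rounded range. If $f$ is dropped at time $t$, the earlier calls of $F$ give load at least $H$ on $[t_f,t]$, and the calls that outlast $f$ do so on $[t,\bar e_f)$.

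The final load therefore has integral at least $H\,V(\bar S)$. Rounding lengthens a call by a factor of at most $1+\varepsilon$, which gives (b).

(c) Let $c$ be a selected call of class $i$, and put $J_c=[\bar e_c-\varepsilon2^{i-1},\bar e_c)$. Suppose an earlier call $f$ had $\bar e_f$ in the interior of $J_c$. Its rounded length would exceed $(1-\varepsilon/2)2^i$, so its class would be at least $i-1$. Then $\bar e_f$ and $\bar e_c$ would both be multiples of $\varepsilon2^{i-1}$, a contradiction.

Hence, just before $c$ is requested, the load at any $x\in J_c$ comes only from calls of $F$ that outlast $c$. This load is less than $H$, and by the invariant in (b) so is the demand at $x$. Apply this to the last selected $c$ with $x\in J_c$. It follows that all such calls together have width at most $\min\{H+\delta,D_{\bar S}(x)\}$. Integrating over $x$ gives (c). □

### 3.3 Placing calls

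Let $K=5\log\frac1\varepsilon$ and $m=3/\varepsilon$. We use $Km$ virtual address spaces, called **columns**. The type $(i,q\varepsilon2^i)$ belongs to column $(i\bmod K,\ q\bmod m)$.

A type is *live* from its first selection until its rounded end. At time $t$, the live types of class $i$ have rounded ends in $(t,t+(2+\varepsilon)2^i)$. So a column has at most one live type of each class.

Each live type $X$ has a **region** $[u_X,u_X+s_X)$ in its column. Here $s_X$ is $1+2\varepsilon$ times the total width of the calls of $X$ in $F$. The regions of a column are consecutive, start at $0$, and are sorted by decreasing class. They shift as $F$ changes, while the blocks of calls stay where they are.

> Follow the changes of $F$ one at a time. Within a request, handle the drops before the insertion.
> 1. Preempt every dropped call that is still in service.
> 2. When $c$ joins type $X$, start its block at $u_X+s_X+\varepsilon b_c$, and then increase $s_X$.
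> 3. After every change, preempt each call in service whose block is not contained in the region of its type. Such a call remains in $F$.
>
> **Figure 2:** The placement rule.

Blocks in a column are disjoint. Indeed, different regions are disjoint, and a new block lies beyond the previous end of its region.

To obtain real addresses, cut each column into pages of size $P=\delta/\varepsilon$, and cut the link into frames of size $P+\delta$. A column of length $\sigma$ holds one frame for each of its first $\lceil\sigma/P\rceil$ pages. A block that starts in a page is served at the same offset in that page's frame. A frame is released only when its page lies beyond the end of the column, and then it serves no call.

By Claim 2(a), the columns have total length at most $(1+2\varepsilon)\cdot2(H+\delta)\le1-2\varepsilon$. Also $KmP\le\varepsilon$. The frames in use thus have total size at most $(1+\varepsilon)(1-2\varepsilon+KmP)\le1$, so a frame is available whenever one is needed.

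**Claim 3** *Let $\Delta_X$ be the total variation of $u_X$ while $X$ is live. The kept calls of $X$ that are preempted have total width at most $2\Delta_X/\varepsilon$.*

**Proof:** Let $o_c$ be the value of $s_X$ just before $c$ is inserted.

If the block of $c$ leaves the region at its lower end, then $u_X$ has risen by more than $o_c+\varepsilon b_c$ since the insertion. Take the last-inserted kept call $c$ that is lost in this way. All kept calls lost in this way have total width at most $o_c+b_c\le\Delta_X/\varepsilon$.

Suppose instead that the block of a kept call $c$ leaves at the upper end. Let $w$ be the total width of the kept calls of $X$ inserted from $c$ until that moment, including $c$. By Claim 2(a), the calls counted in $o_c$ are still in $F$, so $s_X\ge o_c+(1+2\varepsilon)w$. Since the insertion, $u_X$ has therefore fallen by more than
$$(1+2\varepsilon)w-(1+\varepsilon)b_c\ge\varepsilon w .$$
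Apply this to the first such call, then to the first such call inserted after its preemption, and so on. The resulting periods are disjoint and contain the insertions of all such calls. Their total width is thus at most $\Delta_X/\varepsilon$. □

**Proof of Theorem 1:** A selected call $c$ of class $i$ enters $F$ once and leaves once. Each of these events changes $u_X$ by $(1+2\varepsilon)b_c$, for at most one type $X$ in each of the classes $i-K,i-2K,\dots$. By Claims 3 and 2(c), the kept calls that are preempted have total throughput at most
$$\sum_X\frac{2\Delta_X}{\varepsilon}2^{i(X)+1}\le\frac{4(1+2\varepsilon)}{\varepsilon}\sum_{c\text{ selected}}b_c2^{i(c)+2-K}\le36\varepsilon^3V(\bar S)\le\varepsilon V(\bar S).$$
By Claim 2(b), the gain is at least $((1-\varepsilon)H-\varepsilon)V(\bar S)\ge(\frac12-5\varepsilon)V(S)$. □

**Corollary 4** *For every $\delta<1$ there is a deterministic, strongly $\Omega(1-\delta)$-competitive algorithm for contiguous allocation on a single link.*

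**Proof:** Let $\delta_0$ be the bound in Theorem 1 for $\varepsilon=\frac1{16}$. Use that theorem on $(1-\delta)B$ of the capacity for the calls of width at most $\delta_0(1-\delta)B$. This gains at least $\frac3{16}(1-\delta)$ times their cover.

Serve the other calls one at a time in the remaining capacity. A known deterministic algorithm completes at least a quarter of the largest total length of pairwise disjoint calls [W94, GGK+97]. That length is at least half the length of the union of the ranges. So we gain at least $\delta_0(1-\delta)/8$ times the cover of these calls. Subadditivity finishes the proof. □

## 4 Contiguous allocation on a line

On a line, a new long call can disturb short calls along its whole range, so the geometric sum in the proof of Theorem 1 is no longer available. We use random placement instead. Placing calls independently would fail, because many narrow calls would hit every wide one. We therefore group calls recursively and place the groups at random.

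**Theorem 5** *For every $B\ge3$ and $\delta\le1$ there is a randomized, strongly $2^{-6\alpha(B)-18}$-competitive algorithm for contiguous allocation on a line of any length.*

**Rounding.** Consider two grids, with **cells** $2^j[q,q+1)$ and $2^j\big([q,q+1)+(-1)^j/3\big)$ respectively, for integers $j,q$. Within either grid, any two cells are nested or disjoint.

At scale $2^j$, the endpoints of the two grids are at distance at least $2^j/3$. Choosing $3|I|<2^j\le6|I|$ shows that every range $I$ lies in a cell of length at most $6|I|$ of one of the grids. Assign each call to such a grid and enlarge its range to that cell. Round its width up to the form $B/2^j$. Its throughput grows by a factor of at most $12$.

The algorithm picks one grid at random and rejects the calls of the other. Until the proof of Theorem 5, "call" means an enlarged call of the chosen grid.

**Bins.** A **bin** of size $Z$ is an address space $[0,Z)$ that is offered calls of width at most $Z$. A cell $v$ is *full* in the bin if the admitted calls with ranges contained in $v$ have total throughput at least $Z|v|$. The bin **admits** an offered call unless its range is contained in a full cell. Admitted calls are counted forever, whether or not they are served. Admission is therefore deterministic.

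**Claim 6** *Suppose a bin of size $Z$ admits total throughput $W$.*

*(a) For every cell $v$, the admitted calls with ranges contained in $v$ have throughput at most $2Z|v|$.*

*(b) The union of the ranges of the refused calls has length at most $W/Z$.*

**Proof:** Before the last admission inside $v$, the total is less than $Z|v|$, and that admission adds at most $Z|v|$. This proves (a). The maximal full cells are disjoint and contain all refused ranges, which proves (b). □

A call of width $Z/2^j$ has **rank** $j$ relative to size $Z$. A **$(k,s)$-bin** is offered only calls with ranks in $[s,A_k(s))$. We require $s\ge1$ if $k=0$, and $s\ge8$ otherwise. Figure 3 describes how it assigns blocks to admitted calls.

> **Case $k=0$.** Cut the bin into $n=2^s$ equal pages. Give each admitted call an independent, uniformly random page.
>
> **Case $k\ge1$.** Let $r=\lfloor s/2\rfloor$, and cut the bin into $n=2^r$ equal pages. Relative to the page size, all ranks lie in $[s-r,A_k(s))$.
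> 1. Partition these ranks into *groups*. The first $r$ groups are $\{s-r\},\dots,\{s-1\}$. The others are $[s_i,s_{i+1})$ for $0\le i\le s$, where $s_0=s$ and $s_{i+1}=A_{k-1}(s_i)$.
> 2. Give each group an unbounded list of *sub-bins* of size $Z/n$. These are $(0,j)$-bins for one of the first groups $\{j\}$, and $(k-1,s_i)$-bins for the group $[s_i,s_{i+1})$.
> 3. Offer each admitted call to the sub-bins of its group, in order, until one admits it.
> 4. Lay each sub-bin on an independent, uniformly random page. Several sub-bins may share a page.
>
> **Figure 3:** Placement in a $(k,s)$-bin of size $Z$.

Step 3 ends because an empty sub-bin admits the call. Since $r\ge4$, the number of groups is $r+s+1\le3r+2\le n$.

An admitted call $c$ is **clear** in a bin if its block meets the block of no other admitted call $d$ with $I_d\supseteq I_c$. Let $\pi_c$ be the probability that $c$ is clear.

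**Lemma 7** *If a $(k,s)$-bin admits total throughput $W$, then $\sum_c v_c\log_4(1/\pi_c)\le(3k+2)W$, where the sum is over the admitted calls.*

**Proof:** We use induction on $k$, and the inequality $(1-1/n)^x\ge4^{-x/n}$ for $n\ge2$.

Let $k=0$, and let $x_c$ count the other admitted calls whose ranges contain $I_c$. Then $\pi_c=(1-1/n)^{x_c}$. Every call has width $Z/n$, so Claim 6(a) gives
$$\sum_cv_cx_c\le\sum_d2Z|I_d|=2nW .$$
This proves the base case.

Let $k\ge1$. For a sub-bin $X$, let $W_X$ be the throughput it admits and $U_X$ the union of the ranges of its calls. Say that $X$ *threatens* $c$ if $c$ belongs to another sub-bin and some call of $X$ has a range containing $I_c$.

Let $x_c$ be the number of sub-bins that threaten $c$, and let $\pi'_c$ be the probability that $c$ is clear in its own sub-bin. By independence,
$$\pi_c\ge\pi'_c(1-1/n)^{x_c}.$$
Since $\sum_XW_X=W$, the induction hypothesis reduces our task to showing that $\sum_cv_cx_c\le3nW$.

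At most $n$ sub-bins are first in their lists, and together they contribute at most $nW$. Let $X$ be any other sub-bin, with predecessor $X'$. All calls of $X$ were refused by $X'$, so $|U_X|\le nW_{X'}/Z$ by Claim 6(b). Now apply Claim 6(a), for the whole bin, to the maximal ranges of the calls of $X$. The calls threatened by $X$ have total throughput at most $2Z|U_X|\le2nW_{X'}$. Summing over $X$ gives at most $2nW$. □

**Proof of Theorem 5:** Let $k=\alpha(B)$, and offer all calls to one $(k,8)$-bin of size $256B$. This is legal because the ranks lie between $8$ and $8+\log B$, while $A_k(8)\ge A_k(1)+7\ge B+7>8+\log B$.

Cut the bin into $256$ segments of size $B$, and choose one at random to be the real bandwidth. Every block starts at a multiple of its width, so it lies within one segment.

Accept an admitted call $c$ if its block lies in the chosen segment and meets the block of no earlier admitted call whose range contains $I_c$. Preempt the calls that conflict with $c$. Their ranges are contained in $I_c$, so none of them is clear. Hence every clear call in the chosen segment is completed.

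Let $W$ be the throughput admitted by the bin. By Lemma 7 and Jensen's inequality,
$$\sum_cv_c\pi_c\ge4^{-(3k+2)}W .$$
By Claim 6(b), the calls of the chosen grid have cover at most $W+B\cdot W/(256B)\le2W$. The choice of the segment, the rounding and the choice of the grid cost factors $256$, $12$ and $2$. The expected gain is thus at least $4^{-(3k+2)}V(S)/12288\ge2^{-6k-18}V(S)$. □

## 5 Optimality of the algorithms

**The single link.** Request $B$ unit-width calls with range $[0,T+1)$, and then $B$ with range $[T,2T+1)$. At most $B$ of them can be completed, while the cover is $(2T+1)B$. So no algorithm is strongly $\rho$-competitive for $\rho>\frac12$, and Theorem 1 is asymptotically optimal in this sense.

For $\frac12<\delta<1$, no deterministic algorithm is better than $(1-\delta+o(1))$-competitive as $B\to\infty$, even without contiguity [BCK+95, Section 5]. The off-line schedules in that proof serve one call at a time. The bound therefore applies here, and Corollary 4 has the optimal order.

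**The line.** The rest of this section proves the following.

**Theorem 8** *Fix $\delta\in(0,1]$, let $B$ be sufficiently large in terms of $\delta$, and put $k=\lfloor\alpha(B)/2\rfloor-1$. On a sufficiently long line, no randomized preemptive algorithm for contiguous allocation has competitive ratio above $9(3/4)^{(k-1)/2}$.*

We first analyze a static problem, in which all blocks are chosen before it is known which calls are present. We then show that a line forces an on-line algorithm to solve this static problem.

### 5.1 A static problem

Let $p=2^{-k-6}$. Consider an ordered rooted tree whose leaves have widths that are powers of two. Every non-root vertex has an independent coin that equals $1$ with probability $p$. A leaf is **present** if all coins on its path to the root equal $1$.

A **placement** is chosen before the coins are tossed. It gives each leaf either nothing or an *aligned* block of its width, that is, a block starting at a multiple of that width. A leaf is **active** if it is present and has a block. It **survives** if it is active and its block meets the block of no later active leaf.

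For powers of two $R\le L$, define trees $\mathcal T_j(R,L)$ as follows.

- The root of $\mathcal T_1(R,L)$ has $L/R$ children, each a leaf of width $R$.
- The root of $\mathcal T_{j+1}(R,L)$ has $N=L/(pR)$ children. Its $\ell$th subtree is $\mathcal T_j(R_\ell,pR)$, where $R_1=pR$ and $R_{\ell+1}$ is the smallest width in the $\ell$th subtree.

In $\mathcal T_j(R,L)$, the widths are at most $R$, are nonincreasing from left to right, and sum to $L$. The expected total width of the present leaves is $p^jL$.

Fix a placement, and call an aligned interval of length $R$ an **$R$-slot**. For an address $a$, define:

- $g(a)$, the probability that a surviving leaf covers $a$;
- $\bar g(a)$, the average of $g$ over the $R$-slot containing $a$;
- $\tau(a)$, the probability that this slot contains an active leaf.

We have $g\le\tau$, and we read $0/0$ as $0$.

**Lemma 9** *Let $\rho_j=(3/4)^{j-1}$. For $1\le j\le k$, every placement of $\mathcal T_j(R,L)$ satisfies*
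$$\int\frac{\bar g^2}{\tau}\le\rho_j\,p^jL .$$

**Proof:** For $j=1$, the integral is at most $\int g\le pL$.

Assume the claim for some $j<k$, and consider $\mathcal T_{j+1}(R,L)$. Write $\mu=p^{j+1}L$. Let $g_\ell,\bar g_\ell,\tau_\ell$ be the functions of the $\ell$th subtree taken alone. They are defined with $R_\ell$-slots and without the coin at the root of that subtree. The expected present width of this subtree is $\mu'=p^{j+1}R$, and $Np\mu'=\mu$.

*Step 1: bounding $\int g^2$.* Let $f_\ell(a)$ be the probability that a survivor covers $a$ when only the first $\ell$ subtrees exist. Thus $f_0=0$ and $f_N=g$.

Every block from the first $\ell-1$ subtrees is a union of $R_\ell$-slots. Hence $f=f_{\ell-1}$ is constant on each $R_\ell$-slot. Moreover, an active leaf of subtree $\ell$ anywhere in the $R_\ell$-slot of $a$ destroys any earlier leaf covering $a$. By independence,
$$f_\ell\le f(1-p\tau_\ell)+pg_\ell .$$
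Square this, and use $(g_\ell-f\tau_\ell)^2\le g_\ell+f^2\tau_\ell$. We get
$$f_\ell^2-f^2\le p\big(2fg_\ell-(2-p)f^2\tau_\ell+pg_\ell\big).$$
When integrating over a slot, we may replace $g_\ell$ by $\bar g_\ell$. Completing the square gives
$$2f\bar g_\ell-(2-p)f^2\tau_\ell\le\frac{\bar g_\ell^2}{(2-p)\tau_\ell}.$$
Now use the induction hypothesis and $\int g_\ell\le\mu'$, and sum over $\ell$:
$$\int g^2\le\Big(\frac{\rho_j}{2-p}+p\Big)\mu. \tag{1}$$

*Step 2: passing to $R$-slots.* By the Cauchy–Schwarz inequality, the $R$-slots with $\tau>\frac34$ contribute at most $\frac43\int g^2$ to $\int\bar g^2/\tau$.

Consider an $R$-slot with $\tau\le\frac34$. Let $q_\ell$ be the probability, in the whole tree, that subtree $\ell$ has an active leaf in this slot. These events are independent, so
$$\sum_\ell q_\ell\le-\ln(1-\tau)\le2\tau .$$
Each subtree has total width $pR$. Hence $R\bar g\le pR\sum_\ell q_\ell$, which gives $\bar g\le2p\tau$. All such slots together therefore contribute at most $2p\int g\le2p\mu$.

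Combining this with (1) and $p\le\rho_j/64$, we obtain
$$\int\frac{\bar g^2}{\tau}\le\Big(\frac{4\rho_j}{3(2-p)}+\frac{10p}3\Big)\mu\le\frac34\rho_j\,\mu .\qquad\square$$

### 5.2 From the static problem to the line

Take a tree as above with integer widths. Number its vertices $1,\dots,M$ in post-order, so that the root is $M$, and let $w_i$ be the width of leaf $i$.

Let $K$ now be a large integer, and take a line of $K^M$ links. An **$i$-cell** is an aligned interval of $K^i$ links. For every $i<M$ and every $i$-cell $v$, toss an independent coin $\xi_i(v)$ that equals $1$ with probability $p$. The request sequence is produced by ISSUE$(M,\text{whole line})$, shown in Figure 4. It does not depend on the algorithm.

> ISSUE$(i,v)$:
> 1. If $i$ is a leaf, request a call with range $v$ and width $2w_i$.
> 2. Otherwise take the children $j$ of $i$ in order. For each $j$, take the $j$-cells $v'\subset v$ from left to right, and run ISSUE$(j,v')$ if $\xi_j(v')=1$.
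>
> **Figure 4:** The request sequence.

Each link sees one random instance of the tree, with its calls requested in leaf order. Informally, a short call cannot react to later coins. A long call has seen the earlier coins, but it needs one block across many independent copies of them. The next lemma shows that this knowledge is of almost no use.

**Lemma 10** *Let $G$ be the maximum expected width of the survivors, over all placements of the tree in $[0,B)$. The expected gain per link of any deterministic on-line algorithm is at most*
$$2G+\frac{2MB(2B+2)^M}{\sqrt K}.$$

**Proof:** Every block of width $2w_i$ contains an aligned block of width $w_i$. Call the lowest such block its *core*. For a link $x$, write $\xi_i(x)$ for the coin of the $i$-cell containing $x$.

For a leaf $i$, define $a_i(x)$ by the following experiment. Force $\xi_j(x)=1$ for $j=i$ and for all non-root ancestors $j$ of $i$. Keep all other coins, and run the algorithm. Let $a_i(x)$ be the core of the block it gives to the call of leaf $i$ covering $x$, or "nothing" if it rejects that call. For an internal vertex, let $a_i(x)$ be "nothing".

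The function $a_i$ is constant on $i$-cells and takes at most $B+1$ values. If the call is actually requested, forcing changes no coin, so $a_i(x)$ records the actual decision.

Let $F(a,\xi)$ be the total width of the survivors under placement $a$ and coins $\xi$. Survivors have disjoint blocks, so $0\le F\le B$. The block of a completed call covering $x$ meets the block of no later accepted call covering $x$. Hence the gain on link $x$ is at most $2F(a(x),\xi(x))$.

Let $F_i(a,\xi)$ be the expectation of $F$ when the coins of vertices $1,\dots,i-1$ are replaced by fresh ones. Then $F_1=F$ and $F_M\le G$. Also
$$F_i-F_{i+1}=(\xi_i-p)\,D(a_1,\dots,a_i,\zeta)$$
for a function $D$ with $|D|\le B$, where $\zeta$ lists the $a_j$ and $\xi_j$ with $j>i$.

Fix an $(i+1)$-cell $C$, with $i$-cells $v_1,\dots,v_K$ from left to right. On $C$, the list $\zeta(x)$ is constant, and it has at most $(2B+2)^M$ possible values. For each possible value $z$, let $D_r(z)$ be the average of $D(a_1(x),\dots,a_i(x),z)$ over $x\in v_r$.

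We claim that $D_r(z)$ does not depend on $\xi_i(v_r),\dots,\xi_i(v_K)$. Consider the experiment that defines $a_j(x)$, for a leaf $j\le i$ and a link $x\in v_r$. There are two cases.

*Case 1: $j$ lies in the subtree of $i$.* Then $\xi_i(v_r)$ is forced. The call is requested during ISSUE$(i,v_r)$, before the coins of $v_{r+1},\dots,v_K$ are read.

*Case 2: $j$ lies in an earlier branch.* Let $h>i$ be the lowest common ancestor of $j$ and $i$. The $h$-cell containing $x$ contains $C$. Within that cell, the whole branch of $j$ is issued before any coin $\xi_i$ of that cell is read.

In both cases the claim follows because the algorithm is on-line.

For fixed $z$, the terms of
$$Y_z=\frac1K\sum_{r=1}^K(\xi_i(v_r)-p)\,D_r(z)$$
are therefore orthogonal, and $\mathbf E|Y_z|\le B/\sqrt K$. The average of $F_i-F_{i+1}$ over $C$ equals $Y_\zeta$, which is at most $\sum_z|Y_z|$. Its expectation is thus at most $B(2B+2)^M/\sqrt K$. Averaging over $C$ and summing over $i<M$ proves the lemma. □

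### 5.3 Proof of Theorem 8

Let $Z$ be the largest power of two that is at most $B$. Put
$$d=\lceil\log(1/\delta)\rceil+2,\qquad R=Z/2^d,\qquad\mu=Z/4,\qquad L=\mu/p^k,$$
and use the tree $\mathcal T_k(R,L)$. Claim 11 in Appendix A shows that its widths are integers. The calls have width at most $2R\le\min\{\delta B,B/2\}$, so the sequence of Figure 4 is legal.

*The on-line gain.* For a placement in $[0,B)$, we have $\int\tau\le B+R\le2B\le16\mu$. Lemma 9 and the Cauchy–Schwarz inequality give
$$\int g\le\Big(\int\frac{\bar g^2}\tau\Big)^{1/2}\Big(\int\tau\Big)^{1/2}\le4\sqrt{\rho_k}\,\mu .$$
For $K$ large enough, Lemma 10 then bounds the expected gain per link by $9\sqrt{\rho_k}\,\mu$. By conditioning on the algorithm's random choices, the same bound holds for randomized algorithms.

*The off-line gain.* The ranges of any two calls are disjoint or strictly nested. Give each call the address equal to the total width of the calls whose ranges strictly contain its own, and accept it if its block fits in $[0,B)$. This is a valid contiguous allocation. On a link with demand $X$, it serves at least $\min\{X,B-2R\}\ge\min\{X,B/2\}$.

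The demand $X$ has mean $2\mu\le B/2$. It is a sum of independent terms, one for each child of the root, each at most $B/2$. Hence $\mathbf E X^2\le(2\mu)^2+\mu B\le2\mu B$, and
$$\mathbf E\min\{X,B/2\}\ge\mathbf E\Big[X-\frac{X^2}{2B}\Big]\ge\mu .$$

A $\rho$-competitive algorithm must therefore have $\rho\le9\sqrt{\rho_k}=9(3/4)^{(k-1)/2}$. □

## A The widths in the impossibility result

**Claim 11** *With the parameters of Section 5.3, and for $B$ sufficiently large in terms of $\delta$, all widths in $\mathcal T_k(R,L)$ are integers.*

**Proof:** The widths are powers of two, so it suffices to show that the smallest is at least $1$.

Let $u=1/p$. The ratio of $L$ to the smallest width in $\mathcal T_j(R,L)$ depends on $R$ and $L$ only through $m=L/R$. Denote it by $\Phi_j(m)$. The definition of the trees gives
$$\Phi_1(m)=m,\qquad\Phi_{j+1}(m)=um\cdot\Phi_j^{(um)}(1).$$

We show by induction that $\Phi_j(m)\le A_{2j}(y)$, where $y=\max\{m,u\}$. This is clear for $j=1$. Since $um\le y^2$, the induction hypothesis yields
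$$\Phi_j^{(um)}(1)\le A_{2j}^{(y^2)}(y)\le A_{2j+1}(y^2).$$
For $x\ge1$ we have $x^2\le2^{x+1}(x+1)-1=A_2(x)\le A_{2j+1}(x)$. Therefore
$$\Phi_{j+1}(m)\le\big(A_{2j+1}(y^2)\big)^2\le A_{2j+1}^{(3)}(y)\le A_{2j+2}(y).$$

In Section 5.3 we have $m=2^{k(k+6)+d-2}\ge u$. For $i\ge2$ we have $A_{i+1}(1)=A_i(A_i(1))\ge2^{A_i(1)}$. Hence $m\le A_{2k}(1)$ once $k$ is large in terms of $d$. As $2k+1<\alpha(B)$, it follows that
$$\Phi_k(m)\le A_{2k}(A_{2k}(1))=A_{2k+1}(1)<B\le L .$$
The smallest width, $L/\Phi_k(m)$, is thus at least $1$. □
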